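# Exchange Stability and Expansion in Symmetric Multi-Tier Supply Chain Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse supply network withstands disruptions well when it is an expander. Amelkin and Vohra suggested that competing firms facing yield uncertainty and congestion build such networks unaided. We identify conditions under which they do.

We keep their payoffs and take $T$ tiers of $n$ firms. We assume failure odds of at most $1/(10T)$, and costs in a range that supports $d\ge2$ suppliers per firm. An equilibrium is symmetric if every firm below the top tier has $d$ suppliers. Nash equilibrium alone does not produce expansion: every regular network is an equilibrium, however fragmented. We then let any two firms in a tier exchange one supplier each, with a side payment. Symmetric equilibria immune to such exchanges exist. In every one of them, any $k$ consecutive layers of links compose to a bipartite graph whose second singular value is at most $\sqrt{(\log_d n+3)/k}$. The threshold $\log_d n$ is sharp up to the additive constant. In the same equilibria, each firm's worst-case loss from the shutdown of $o(n/\log n)$ firms in one tier is within $o(1)$ of the best a planner could achieve with $d$ suppliers per firm.

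Finally, we drop symmetry and side payments, assuming bounded degrees and comparable firm sizes. The number of firms in a tier whose suppliers overlap appreciably upstream is then bounded independently of $n$.

## 1. Introduction

A firm can buy from many suppliers and still depend on a single factory, because its suppliers may share suppliers of their own. A planner avoids this by wiring the chain as an expander, a sparse network in which dependence spreads quickly over many firms. In a decentralized chain, each firm picks only its direct suppliers, and nobody is responsible for the whole.

There is reason to doubt that self-interest will do the planner's job. Expansion is a global property, and a firm controls only a few links. Competing firms can also profit from correlated failures, since a shortage raises prices. Amelkin and Vohra (2019a) showed that this force drives all retailers to one supplier. They then added congestion, observed that the resulting symmetric equilibria resemble expanders, and offered this as evidence that resilience can arise without being written into payoffs. They did not prove an expansion bound.

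In this paper we examine that claim in the $T$-tier version of their model, with $n$ firms per tier. Firms are risk neutral, fail independently, trade at market-clearing prices, and pay for links and congestion. We leave the payoffs unchanged and add one kind of deviation. Two firms in a tier may exchange one supplier each, and may compensate one another for doing so. A Nash equilibrium that admits no profitable exchange is called *stable*.

We ask whether stability *forces* a decentralized chain to be an expander.

We have *three main findings*. All assume failure odds of at most $1/(10T)$. The first two concern *symmetric* networks, in which each buying firm has $d\ge2$ suppliers, with costs in the range of Assumption 2.

▷ *Nash equilibrium balances loads but does not produce expansion.* A symmetric network is an equilibrium exactly when every supplier has $d$ customers (Theorem 1). In particular, the economy may split into isolated chains of width $d$.

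▷ *Every symmetric stable equilibrium is an expander across more than $\log_d n+3$ layers.* Such equilibria exist (Theorem 2), and in each of them any $k$ consecutive layers have second singular value at most $\sqrt{(\log_d n+3)/k}$ (Theorem 3). So $(1+\varepsilon)(\log_d n+3)$ layers give a spectral gap that does not depend on $n$. Every firm also obtains a near-optimal guarantee against targeted shutdowns (Corollary 1). The threshold is sharp: a disconnected symmetric stable equilibrium exists if and only if $n\ge2d^{T-1}$ (Theorem 4).

▷ *A local form of the effect needs neither symmetry nor side payments.* Suppose degrees are bounded, firm sizes are comparable, and no exchange benefits both parties. Then the number of firms in a tier whose suppliers overlap appreciably upstream is bounded independently of $n$ (Theorem 5).

Sec. 2 reviews prior work and Sec. 3 fixes notation. Sec. 4 studies the game without exchange and Sec. 5 the game with exchange. Sec. 6 concludes.

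## 2. Prior Work

Our results combine three features:

1. links chosen by self-interested firms,
2. disruptions across many tiers, and
3. a proved expansion guarantee.

Table 1 compares the closest works.

| Paper | Strategic links | Many tiers | Expansion |
|---|:-:|:-:|:-:|
| Present work | + | + | + |
| Amelkin and Vohra (2019a) | + | ± | − |
| Ang et al. (2017), Bimpikis et al. (2018) | + | ± | − |
| Elliott et al. (2022) | ± | + | − |
| Chou et al. (2011), Chen et al. (2015), Li et al. (2026) | − | − | + |
| Allen-Zhu et al. (2016) | − | − | + |

*Table 1. Prior work summary. The sign ± marks partial presence of a feature.*

The model is that of Amelkin and Vohra (2019a), whose price formation follows Bimpikis et al. (2019). They define payoffs for any number of tiers and analyze congestion for two. Amelkin and Vohra (2019b) find too little diversification in a two-tier model with posted prices. Ang et al. (2017) show that suppliers may choose to share their own suppliers, forming a "diamond" that the manufacturer dislikes. Bimpikis et al. (2018) find a related conflict between tiers. Elliott et al. (2022) show that equilibrium investment in relationship strength can leave deep networks fragile.

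Expanders were brought into process flexibility by Chou et al. (2011), with optimal sparse designs given by Chen et al. (2015) and Li et al. (2026). There a planner chooses the graph. Allen-Zhu et al. (2016) show that *random* exchanges of neighbors produce an expander with high probability when the degree is at least logarithmic. Our exchanges are chosen for profit, the degree may be two, and the guarantee holds at every resting point. Laoutaris et al. (2007) bound the diameter of equilibria in a game whose payoffs are distances. We know of no earlier result deriving spectral expansion from firms' expected profits.

Several ingredients are borrowed. Exchange stability comes from matching theory (Alcalde 1995, Bodine-Baron et al. 2011). Pairwise deviations with transfers are treated by Bloch and Jackson (2006). Removing short cycles by exchanging distant edges goes back to Erdős and Sachs (1963). Lemma 1 is the usual second-moment computation for directed polymers (Bolthausen 1989). Lemma 3 uses the familiar sign-flip argument of local search, and Theorem 3 uses Doeblin's device of subtracting a constant from a positive matrix.

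## 3. Preliminaries and Notation

**Supply Chain:** There are tiers $\mathbb T_1,\dots,\mathbb T_T$ of $n$ firms each, with $T\ge2$. Tier 1 holds the retailers. Firms in tier $T$ always obtain the raw material they need and make no decisions.

**Network:** For $t<T$, firm $i\in\mathbb T_t$ has a set $N_{t,i}\subseteq\mathbb T_{t+1}$ of $d_{t,i}$ suppliers. Put $A_t(i,j)=1/d_{t,i}$ for $j\in N_{t,i}$, and $A_t(i,j)=0$ otherwise. A network is

- *active* if every $d_{t,i}\ge1$;
- *symmetric* if every $d_{t,i}=d$;
- *regular* if it is symmetric and every firm above tier 1 has $d$ customers.

Throughout, $2\le d\le n$ and $L=\log_d n$.

**Demands:** Each retailer has demand $D_{1,i}=1$; another common value only rescales the linking cost. Orders are split equally among suppliers, so $D_{t+1}=A_t^\top D_t$. We write $\bar D$ for the largest demand in the network.

**Production:** A firm receives $R_{t,i}$ and supplies $S_{t,i}=\omega_{t,i}R_{t,i}$. The $\omega_{t,i}$ are independent Bernoulli variables with mean $\lambda\in(0,1)$, and $s=(1-\lambda)/\lambda$ denotes the failure odds. At the top, $R_{T,j}=D_{T,j}$. Output is rationed among customers in proportion to their orders. Define normalized inputs $W$ and outputs $Z$ by
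$$W_{T,j}=1,\qquad Z_{t,i}=\omega_{t,i}W_{t,i}/\lambda,\qquad W_t=A_tZ_{t+1}.$$
In an active network these variables have mean one, and downward induction gives
$$R_{t,i}=\lambda^{T-t}D_{t,i}W_{t,i},\qquad S_{t+1,j}=\lambda^{T-t}D_{t+1,j}Z_{t+1,j}.\tag{1}$$
Let $C_t$ and $G_t$ be the covariance matrices of $W_t$ and $Z_t$, and let $m_{t,i}=\mathbb E W_{t,i}^2=1+C_t(i,i)$.

**Prices:** Tier $t$ sells at $p_t=n-\sum_iS_{t,i}$.

**Exposure and Expansion:** Let $P_{t,k}=A_t\cdots A_{t+k-1}$, with $P_{t,0}=I$. The entry $P_{t,k}(i,l)$ is the share of $i$'s order that passes through $l\in\mathbb T_{t+k}$. It is also the probability that a random upstream path from $i$ visits $l$. The concentration of $i$'s exposure is
$$h_{t,k}(i)=\sum_lP_{t,k}(i,l)^2.$$
If no firm has more than $d$ suppliers, a row of $P_{t,k}$ has at most $\min\{d^k,n\}$ nonzero entries. Therefore
$$h_{t,k}(i)\ge\alpha_k:=\max\{d^{-k},1/n\}.\tag{2}$$
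In a regular network $P_{t,k}$ is doubly stochastic, and its second singular value is
$$\sigma_{t,k}=\max\{\|P_{t,k}^\top f\|:\ f\perp\mathbf 1,\ \|f\|=1\}.$$
We say these $k$ layers form an expander when $\sigma_{t,k}$ is bounded away from one.

**Lemma 1 (Covariances).** *In an active network,*
$$G_t=C_t+s\,\mathrm{diag}(m_t),\qquad C_t=s\sum_{k=1}^{T-t}P_{t,k}\,\mathrm{diag}(m_{t+k})\,P_{t,k}^\top .$$

*Proof of Lemma 1:* The indicators of tier $t$ are independent of each other and of $W_t$. Hence $\mathbb EZ_{t,i}Z_{t,i'}=\mathbb EW_{t,i}W_{t,i'}$ for $i\ne i'$, and $\mathbb EZ_{t,i}^2=m_{t,i}/\lambda=(1+s)m_{t,i}$. This is the first identity. The second follows by iterating $C_t=A_tG_{t+1}A_t^\top$ from $C_T=0$. ∎

Thus all covariances are nonnegative. Two distinct firms in a tier are uncorrelated exactly when they have no upstream firm in common.

## 4. Strategic Formation of Supply Chain Networks Without Exchange

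### 4.1. Model Without Exchange

For $t<T$, a firm with at least one link earns
$$\pi_{t,i}=S_{t,i}\,p_t-R_{t,i}\,p_{t+1}-c\,d_{t,i}-\frac1{d_{t,i}}\sum_{j\in N_{t,i}}\frac\gamma2S_{t+1,j}^2,$$
where $c$ is the linking cost and $\gamma$ the congestion cost. A firm without links earns zero.

**Definition 1 (Network Formation Game).** The firms in tiers $1,\dots,T-1$ choose their supplier sets simultaneously to maximize expected payoff. An *equilibrium* is a pure strategy Nash equilibrium of this game.

### 4.2. Analysis

#### 4.2.1. Expected Payoffs

Fix $i\in\mathbb T_t$. We abbreviate
$$\mu=\lambda^{T-t},\quad a=D_{t,i},\quad F=D_{t+1},\quad G=G_{t+1},\quad g_j=1+G(j,j)=m_{t+1,j}/\lambda,$$
and let $x$ be row $i$ of $A_t$, written as a column. The links of tier $t$ affect neither $a$ nor $G$.

**Proposition 1 (Expected Payoff).** *In an active network,*
$$\mathbb E\pi_{t,i}=(1-\lambda)a\mu\big[((1+\lambda)\mu-1)n-\lambda a\mu\big]+\mu^2U-c\,d_{t,i},\tag{3}$$
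*where*
$$U=(1-\lambda^2)\,a\,x^\top GF-\lambda(1-\lambda)\,a^2x^\top Gx-\frac\gamma2\sum_jx_jF_j^2g_j.\tag{4}$$

*Proof of Proposition 1:* Let $S=\sum_jS_{t+1,j}=\sum_{i'}R_{t,i'}$. Averaging over the indicators of tier $t$, the expected profit from trade is
$$-(1-\lambda)n\,\mathbb ER_{t,i}+(1-\lambda^2)\,\mathbb E[R_{t,i}S]-\lambda(1-\lambda)\,\mathbb ER_{t,i}^2 .$$
By (1) and $\sum_jF_j=n$, the three expectations equal $a\mu$, $a\mu^2(n+x^\top GF)$ and $a^2\mu^2(1+x^\top Gx)$. Also $\mathbb ES_{t+1,j}^2=\mu^2F_j^2g_j$. Substituting gives (3). ∎

#### 4.2.2. Bounding Costs

A retailer's margin, the first term of (3), is positive only if $(1+\lambda)\lambda^{T-1}>1$. Deep chains therefore need reliable firms.

**Assumption 1 (Reliability).** $sT\le1/10$.

**Assumption 2 (Moderate Costs).**
$$4d(1-\lambda)\le\gamma\le \frac{n(1-\lambda)}2,\qquad \frac{\gamma}{4d^2}\le c\le\frac{3\gamma}{5d^2}.$$

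Both assumptions can be met for every $T$, every $d\ge2$ and every $n\ge8d$.

**Lemma 2 (Size of Covariances).** *Under Assumption 1, every active network satisfies*
$$\lambda\ge\tfrac{20}{21},\qquad\mu\ge\tfrac9{10},\qquad 0\le G(j,j')\le\tfrac19,\qquad 0\le(GF)_j\le\tfrac19\bar D.$$
*If the network is symmetric, then also $1\le m_{t,i}\le1+\frac1{9d}$.*

*Proof of Lemma 2:* We have $s\le1/20$ and $\lambda^{-T}\le e^{sT}<10/9$. Each $W$ and $Z$ lies in $[0,\lambda^{-T}]$ and has mean one, so its second moment is at most $10/9$. The bound on $G$ follows from Cauchy–Schwarz.

By Lemma 1 and $P_{t+1,k}^\top F=D_{t+1+k}$,
$$GF=s\sum_{k=0}^{T-t-1}P_{t+1,k}\,\mathrm{diag}(m_{t+1+k})\,D_{t+1+k},$$
whose entries are at most $sT\cdot\frac{10}9\bar D$. In a symmetric network every entry of $P_{t,k}$ with $k\ge1$ is at most $1/d$. Hence $h_{t,k}(i)\le1/d$ and $C_t(i,i)\le sT\cdot\frac{10}{9d}$. ∎

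#### 4.2.3. Nash Equilibria Characterization

**Theorem 1 (Symmetric Equilibria).** *Under Assumptions 1 and 2, a symmetric network is an equilibrium if and only if it is regular.*

*Proof of Theorem 1:* Let firm $i$ switch to a nonempty supplier set with share vector $x'$. Put $\delta=x'-x$ and $\theta=\frac12\sum_j|\delta_j|$. The loads become $F+a\delta$. Since $\delta$ sums to zero, $|\delta^\top v|\le\theta(\max v-\min v)$ for every vector $v$.

The first two terms of (4) change by
$$(1-\lambda)\,a\,\delta^\top G\big[(1+\lambda)F-\lambda ax+ax'\big].$$
By Lemma 2, the entries of $G[\,\cdots]$ lie in $[-\bar D/9,\ 3\bar D/9]$. As $1-\lambda\le\gamma/(4d)$, this change has absolute value at most
$$\frac{\gamma a\theta\bar D}{9d}.\tag{5}$$

*1) Symmetric equilibria are regular.* Suppose $F_j>F_{j'}$. Then some customer of $j$, with demand $a$, is not a customer of $j'$. It could move its link from $j$ to $j'$, which has $\theta=1/d$. This move is unprofitable, so (4), (5) and Lemma 2 give
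$$F_j^2\le\Big(1+\frac1{9d}\Big)\Big(F_{j'}+\frac ad\Big)^2+\frac{2a\bar D}{9d}.\tag{6}$$
If $\bar D>1$, apply (6) to a firm with load $\bar D$ and a firm in the same tier with load below one. This gives $\frac89\bar D^2\le\frac{19}{18}(1+\bar D/2)^2$, so $\bar D<3$.

Suppose some demand differs from one, and take the first tier where this happens. Its customers have $a=1$, so its loads are multiples of $1/d$ with mean one. Choose $F_j\ge1+1/d$ and $F_{j'}\le1-1/d$. Then (6) gives $2/d\le 1/(9d)+6/(9d)$, which is false. So all demands equal one, and every supplier has $d$ customers.

*2) Regular networks are equilibria.* Now $a=\bar D=1$ and $F=\mathbf 1$. Suppose the deviation drops $q$ of the old suppliers and has $d'$ suppliers in total. Then $\sum_jx_j'\delta_j=q/(dd')$. By Lemma 2, $g_j\ge1$ and $\max g-\min g\le1/(8d)$.

The congestion term of (4), divided by $\gamma$, rises by
$$\frac12\delta^\top g+\sum_jx_j'\Big(\delta_j+\frac{\delta_j^2}2\Big)g_j\ \ge\ \frac q{dd'}-\frac\theta{8d}\Big(\frac12+\frac13\Big)\ \ge\ \frac q{dd'}-\frac\theta{9d}.$$
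Here we used that $x_j'\delta_j<0$ requires $d'>d$, in which case $x_j'\le1/3$. Together with (5), this shows that $U$ rises by at most
$$\gamma\Big(\frac{2\theta}{9d}-\frac q{dd'}\Big).$$

- If $d'\le d$, then $\theta=q/d$ and $q\ge d-d'$. So $\mu^2U$ falls by at least $0.81\cdot\frac79\gamma(d-d')/d^2$, which is at least $c(d-d')$.
- If $d'>d$, then $\theta=(q+d'-d)/d'$. So $\mu^2U$ rises by at most $\frac29\gamma(d'-d)/d^2$, which is at most $c(d'-d)$.

Neither deviation is profitable. It remains to rule out dropping all links. By (3) and Lemma 2,
$$\mathbb E\pi_{t,i}\ge(1-\lambda)(0.67n-2)-\tfrac59\gamma-\tfrac3{10}\gamma\ge(1-\lambda)(0.24n-2).$$
This is positive because Assumption 2 implies $n\ge16$. ∎

### 4.3. Discussion of the Model Without Exchange

Congestion equalizes loads, but it does not determine who links to whom. Suppose $n\ge2d$ and $d$ divides $n$. Split each tier into groups of size $d$, and join corresponding groups in adjacent tiers completely. This network is an equilibrium at every depth, and it has $\sigma_{t,k}=1$ for all $t$ and $k$. Shutting down $d$ top-tier firms cuts off $d$ retailers entirely.

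## 5. Strategic Formation of Supply Chain Networks With Exchange

### 5.1. Model

**Definition 2 (Exchange Stability).** Let $i,i'\in\mathbb T_t$ have the same number of suppliers. Let $j\in N_{t,i}\setminus N_{t,i'}$ and $j'\in N_{t,i'}\setminus N_{t,i}$. In an *exchange*, $i$ replaces $j$ by $j'$, and $i'$ replaces $j'$ by $j$. The exchange is *profitable* if it strictly raises the sum of their expected payoffs. A network is *exchange-stable* if it has no profitable exchange. A *stable equilibrium* is an exchange-stable equilibrium.

In a regular network an exchange preserves regularity and leaves every load unchanged. The first and third terms of (4) are then linear in $x$, so their total over the two firms does not change. Hence
$$\text{an exchange is profitable}\iff\text{it lowers }\operatorname{Var}W_{t,i}+\operatorname{Var}W_{t,i'}.\tag{7}$$

### 5.2. Analysis of the Symmetric Model

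#### 5.2.1. Existence

**Theorem 2 (Existence of Stable Equilibria).** *Let Assumptions 1 and 2 hold. Starting from any regular network, every sequence of profitable exchanges is finite, and every maximal one ends at a symmetric stable equilibrium.*

*Proof of Theorem 2:* Let $\Phi_t=\sum_i\operatorname{Var}W_{t,i}$. By (7), a profitable exchange in tier $t$ lowers $\Phi_t$, and it does not affect $\Phi_u$ for $u>t$. So $(\Phi_{T-1},\dots,\Phi_1)$ decreases lexicographically. There are finitely many networks, so the sequence stops. The final network is regular, hence an equilibrium by Theorem 1. ∎

#### 5.2.2. Expansion

Write $\overline m_t$ and $\underline m_t$ for the largest and smallest $m_{t,i}$ in tier $t$. We first show that stability keeps the inputs of *every* pair of firms close.

**Lemma 3 (Contraction).** *In a regular exchange-stable network, for all $i,i'\in\mathbb T_t$,*
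$$\operatorname{Var}(W_{t,i}-W_{t,i'})\le2s\sum_{k=1}^{T-t}d^{-k}\,\overline m_{t+k}.$$

*Proof of Lemma 3:* Let $t<T$. List the suppliers that $i$ and $i'$ do not share as $j_1,\dots,j_p$ and $j'_1,\dots,j'_p$ respectively, where $p\le d$. Put
$$y_r=(Z_{t+1,j_r}-Z_{t+1,j_r'})/d,\qquad w=W_{t,i}-W_{t,i'}=\sum_ry_r.$$
Exchanging $j_r$ and $j_r'$ preserves $W_{t,i}+W_{t,i'}$ and turns $w$ into $w-2y_r$. By (7) and the parallelogram law, $\operatorname{Var}(w-2y_r)\ge\operatorname{Var}w$. Equivalently, $\operatorname{Cov}(w,y_r)\le\operatorname{Var}y_r$. Summing over $r$ gives
$$\operatorname{Var}w\le\sum_r\operatorname{Var}y_r .$$
Let $\Gamma_t$ be the largest variance of a difference of two inputs in tier $t$. By Lemma 1, $\operatorname{Var}y_r\le(\Gamma_{t+1}+2s\overline m_{t+1})/d^2$. Hence $\Gamma_t\le(\Gamma_{t+1}+2s\overline m_{t+1})/d$. Iterate from $\Gamma_T=0$. ∎

**Theorem 3 (Stable Networks Are Expanders).** *Under Assumption 1, every regular exchange-stable network has the following properties, for every $t<T$.*

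1. *For every $f\perp\mathbf 1$,*
$$\sum_{k=1}^{T-t}\|P_{t,k}^\top f\|^2\le(L+3)\|f\|^2 .$$
*Consequently, $\sigma_{t,k}^2\le(L+3)/k$ for $1\le k\le T-t$.*
2. *For every $i\in\mathbb T_t$,*
$$\sum_{k=1}^{T-t}\big(h_{t,k}(i)-\alpha_k\big)\le\frac{2(L+3)}n .$$

*In particular, under Assumptions 1 and 2 both properties hold in every symmetric stable equilibrium.*

*Proof of Theorem 3:* We bound every entry of $C_t$ from below and every row sum from above. The gap between the two bounds controls the spectrum.

*1) Bounds on the covariance matrix.* Fix $t$. With sums over $1\le k\le T-t$, define
$$V=s\sum_k\underline m_{t+k}\,\alpha_k,\qquad E=s\sum_k\overline m_{t+k}\,d^{-k},\qquad M=\frac sn\sum_k\overline m_{t+k}.$$
Put $e_i=C_t(i,i)-V$. By Lemma 1, (2) and $\underline m_u\ge1$,
$$e_i\ge s\sum_k\big(h_{t,k}(i)-\alpha_k\big)\ge0.\tag{8}$$
By Lemma 3, for all $i$ and $i'$,
$$C_t(i,i')\ge\tfrac12\big(C_t(i,i)+C_t(i',i')\big)-E\ge V-E+\tfrac12e_i.\tag{9}$$
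Each $P_{t,k}$ is doubly stochastic, so by Lemma 1 every row sum of $C_t$ is at most $nM$.

*2) Subtracting a constant.* Put $B_t=M+E-V$, with $B_T=0$, and consider
$$H=C_t-(V-E)\mathbf 1\mathbf 1^\top.$$
This matrix is symmetric. By (9), the entries in row $i$ are at least $e_i/2\ge0$. Its row sums are at most $nB_t$. Therefore
$$e_i\le2B_t\quad\text{for every }i,\tag{10}$$
and the eigenvalues of $H$ are at most $nB_t$. For $f\perp\mathbf 1$, Lemma 1 now gives
$$s\sum_k\|P_{t,k}^\top f\|^2\le f^\top C_tf=f^\top Hf\le nB_t\|f\|^2.\tag{11}$$

*3) Bounding $B_t$.* Let
$$\rho=s\Big(\frac1{d-1}+\frac Tn\Big),\qquad\Lambda=\sum_{k=1}^{T-1}\min\{1,nd^{-k}\},\qquad\overline m=\max_u\overline m_u,\qquad B=\max_uB_u .$$
Assumption 1 gives $\rho\le\frac1{10}(\frac1T+\frac1n)\le\frac1{10}$.

Average the first inequality of (9) over $i'$ and discard $C_t(i',i')\ge0$. This gives $C_t(i,i)\le2(M+E)\le2\rho\overline m$. Hence $\overline m\le1/(1-2\rho)$.

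Since $m_{t,i}=1+V+e_i$, inequalities (8) and (10), applied in each tier $u$, give $\overline m_u-\underline m_u\le2B$. Using $d^{-k}+1/n=\alpha_k+\min\{d^{-k},1/n\}$, we obtain
$$B_t=s\sum_k\Big[\overline m_{t+k}\min\{d^{-k},\tfrac1n\}+(\overline m_{t+k}-\underline m_{t+k})\alpha_k\Big]\le\frac{s\overline m\Lambda}n+2\rho B .$$
Taking the maximum over $t$,
$$nB\le\frac{s\Lambda}{(1-2\rho)^2}.\tag{12}$$

*4) The constants.* Let $\ell=\lfloor L\rfloor$. By convexity of $z\mapsto d^z$ on $[0,1]$,
$$\Lambda\le\ell+\frac{d^{L-\ell}}{d-1}\le L+\frac1{d-1}\le L+1.$$
Also $\Lambda\le T$ and $\Lambda\le n$, so $\rho\Lambda\le1/5$. Thus
$$\frac\Lambda{(1-2\rho)^2}\le\Lambda+\frac{4\rho\Lambda}{1-4\rho}\le\Lambda+\frac43<L+3.$$

The sum in property 1 is now bounded by (11) and (12). Property 2 follows from (8), (10) and (12). Doubly stochastic matrices are contractions, so $\|P_{t,k}^\top f\|$ is nonincreasing in $k$. Hence $k\sigma_{t,k}^2\le L+3$. The last statement follows from Theorem 1. ∎

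Second singular values of doubly stochastic matrices are submultiplicative. So each further block of $\lceil2(L+3)\rceil$ layers at least halves $\sigma^2$.

#### 5.2.3. Worst-Case Disruptions

Suppose a set $Q\subseteq\mathbb T_{t+k}$ of $r$ firms is shut down. Firm $i\in\mathbb T_t$ then loses the fraction $P_{t,k}(i,Q)=\sum_{l\in Q}P_{t,k}(i,l)$ of its expected deliveries.

In any active network with at most $d$ suppliers per firm, some such $Q$ causes a loss of at least $\min\{1,r\alpha_k\}$. To see this, take the $r$ largest entries of row $i$. Stable networks nearly attain this benchmark for all firms at once.

**Corollary 1 (Near-Optimal Resilience).** *Under Assumption 1, in every regular exchange-stable network, for all $i$ and $Q$ as above,*
$$P_{t,k}(i,Q)\le rd^{-k}+\sqrt{(2L+7)\,r/n}.$$
*If $k>L$, then also*
$$\Big|P_{t,k}(i,Q)-\frac rn\Big|\le\sqrt{\frac{2(L+3)}{k-L}\cdot\frac rn}.$$

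*Proof of Corollary 1:* Let $z=P_{t,k}(i,Q)$ and $y=h_{t,k}(i)-d^{-k}$. By property 2, $y\le(2L+7)/n$. The entries $P_l$ of row $i$ are multiples of $d^{-k}$, so each term of $y=\sum_lP_l(P_l-d^{-k})$ is nonnegative. By Cauchy–Schwarz,
$$z^2\le r\sum_{l\in Q}P_l^2\le r(d^{-k}z+y).$$
This implies $z\le rd^{-k}+\sqrt{ry}$.

For the second bound, $h_{t,k}(i)-1/n$ is the squared distance from row $i$ to the uniform vector, and it is nonincreasing in $k$. There are at least $k-L$ integers $k'$ in $[L,k]$, and each has $\alpha_{k'}=1/n$. So property 2 gives $h_{t,k}(i)-1/n\le2(L+3)/(n(k-L))$. Apply Cauchy–Schwarz again. ∎

The worst-case loss is thus within $o(1)$ of the benchmark at every distance $k$ when $r=o(n/\log n)$. It is within $o(1)$ for every $r$ when $k/L\to\infty$.

#### 5.2.4. Sharpness

**Theorem 4 (Depth Threshold).** *Let Assumptions 1 and 2 hold.*

1. *A disconnected symmetric stable equilibrium exists if and only if $n\ge2d^{T-1}$.*
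2. *If $L$ is an integer, then for every $T$ there is a symmetric stable equilibrium with $\sigma_{t,k}=1$ whenever $k<L$.*

*Proof of Theorem 4:* By Theorem 1, it suffices to consider regular exchange-stable networks.

*1) Disconnected equilibria.* We have $\operatorname{Var}W_{t,i}=d^{-2}\sum_{j,l\in N_{t,i}}G(j,l)$. An exchange preserves the two firms' total of the diagonal terms. So only the off-diagonal terms, which are nonnegative, matter in (7).

Suppose the network is disconnected. Every component meets every tier, so each firm $i$ below the top has a partner $i'$ in another component. Exchanging $j\in N_{t,i}$ with a supplier of $i'$ removes the terms $G(j,l)$ for $l\in N_{t,i}\setminus\{j\}$, and creates no positive term. Stability forces the removed terms to be zero. Hence no two suppliers of any firm share an upstream firm. Each retailer therefore reaches $d^{T-1}$ distinct top-tier firms in its own component, and $n\ge2d^{T-1}$.

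Conversely, for any $b\ge d^{T-1}$, build a block of width $b$ as follows. Label each tier by residues modulo $b$, and link firm $i$ of tier $t$ to $i+rd^{t-1}$ for $0\le r<d$. The block is regular. By uniqueness of base-$d$ expansions, distinct paths from a firm never meet again after they separate. So all off-diagonal terms vanish, and no exchange can lower them. Two blocks, of widths $d^{T-1}$ and $n-d^{T-1}$, give the required network.

*2) The butterfly.* Label each tier by words of length $L$ over $d$ letters. Link a firm in tier $t$ to the $d$ words that agree with it outside position $t\bmod L$. This network is regular, and $h_{t,k}(i)=\alpha_k$ for all $t,k,i$.

By symmetry, $m_{u,l}$ has a common value $m_u$ across each tier. Lemma 1 gives $\operatorname{Var}W_{t,i}=s\sum_km_{t+k}\alpha_k$. By (2), no other choice of $d$ suppliers gives a smaller variance, so the network is exchange-stable. Any $k<L$ consecutive layers leave some position unchanged, so $\sigma_{t,k}=1$. ∎

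### 5.3. Firm Heterogeneity and Exchange Without Side Payments

We now allow unequal degrees and demands. We also weaken stability: we require only that no exchange strictly benefit *both* firms.

The *diamond probability* of a firm is the largest probability, over pairs of its distinct suppliers, that independent random upstream paths from the two suppliers meet. It is zero for a firm with one supplier.

**Theorem 5 (Few Firms Have Diamonds).** *Let Assumption 1 hold. Consider an active network with degrees at most $\bar d$ and demands in $[1/\beta,\beta]$, in which no exchange strictly benefits both firms. For every $\zeta\in(0,1]$, the number of firms in any tier with diamond probability at least $\zeta$ is at most*
$$K\Big(1+\frac\gamma{1-\lambda}\Big)^4(s\zeta)^{-5},$$
*where $K$ depends only on $\bar d$ and $\beta$.*

*Proof of Theorem 5:* All constants $K_1,K_2,\dots$ depend only on $\bar d$ and $\beta$. Fix a tier $t$, and mark the firms with diamond probability at least $\zeta$.

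For $j\ne l$, Lemma 1 shows that $G(j,l)$ is at least $s$ times the expected number of meetings of paths from $j$ and $l$. So each marked firm $i$ has distinct suppliers $j,l$ with $G(j,l)\ge s\zeta$. Fix such a $j$.

*1) Labels.* Label $i$ by its degree and by the cell containing $(D_{t,i},F_j,g_j,(GF)_j)$ in a grid of mesh $\eta\le1$. By Lemma 2 these four coordinates are bounded, so there are at most $K_1\eta^{-4}$ labels.

*2) Nearby firms.* Call $i$ and $i'$ *near* if $G(l,l')>s\zeta/(2\bar d)$ for some $l\in N_{t,i}$ and $l'\in N_{t,i'}$. Firms that share a supplier are near, because $G(l,l)\ge s$.

By Lemma 2, $\sum_{l'}G(l,l')\le\beta(GF)_l\le\beta^2/9$. Each supplier has at most $\beta^2\bar d$ customers. Hence a firm is near at most $K_2/(s\zeta)$ firms, itself included.

*3) A mutually beneficial exchange.* Suppose marked firms $i,i'$ have the same label and are not near. Let $a,a'$ be their demands, $d_0$ their common degree, and $j,j'$ their fixed suppliers. Exchange $j$ and $j'$. The load of $j'$ rises by $(a-a')/d_0$, the load of $j$ falls by the same amount, and $|a-a'|\le\eta$.

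For firm $i$, the first term of (4) changes by at most $K_3(1-\lambda)\eta$ in absolute value, since $|(GF)_j-(GF)_{j'}|\le\eta$. The third changes by at most $K_3\gamma\eta$, since $|F_j-F_{j'}|\le\eta$ and $|g_j-g_{j'}|\le\eta$. The second rises by
$$\frac{\lambda(1-\lambda)a^2}{d_0^2}\Big[g_j-g_{j'}+2\sum_{l\in N_{t,i}\setminus\{j\}}\big(G(j,l)-G(j',l)\big)\Big]\ \ge\ \frac{\lambda(1-\lambda)a^2}{d_0^2}\,(s\zeta-\eta).$$
The same estimates hold for $i'$. Take
$$\eta=\frac{s\zeta}{K_4\big(1+\gamma/(1-\lambda)\big)}$$
with $K_4$ large. Then both firms gain strictly, a contradiction.

So marked firms with the same label are pairwise near. There are therefore at most $K_1\eta^{-4}\cdot K_2/(s\zeta)$ marked firms. ∎

For example, suppose $\bar d$ and $\beta$ are fixed, and $1/s$ and $\gamma/(1-\lambda)$ are at most $n^{o(1)}$. Then all but $n^{5/6+o(1)}$ firms in each tier have diamond probability below $n^{-1/6}$.

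### 5.4. Discussion of the Model With Exchange

*Why exchange reverses the taste for variance.* A firm deviating alone holds its rivals' orders $F-ax$ fixed. In those terms, the first two parts of (4) equal
$$(1-\lambda^2)\,a\,x^\top G(F-ax)+(1-\lambda)\,a^2x^\top Gx,$$
so the firm likes variance. This is the force behind link concentration in Amelkin and Vohra (2019a). An exchange holds *total* orders $F$ fixed, so the input price cannot move, and the coefficient on variance becomes $-\lambda(1-\lambda)a^2$. The partners now behave as if they were risk averse, because a larger delivery depresses the price at which it is resold.

*Why depth matters.* With two tiers, suppliers are independent and every regular network is exchange-stable. Beyond about $\log_d n$ layers, a firm's upstream paths must collide, because there are more paths than firms. Stability then requires any two firms in that tier to be correlated, as in (9). This rules out bottlenecks.

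*Scope.* The guarantee concerns compositions of layers. The butterfly shows that a single layer need not be an expander, even when every firm is as diversified as possible. Theorem 3 takes a common degree $d\ge2$ as a hypothesis and does not claim that firms must multi-source. That hypothesis cannot simply be dropped, since two exchange-stable networks of different degrees remain exchange-stable when placed side by side. Finally, Theorem 3 assumes that every profitable exchange is made, however small the gain.

## 6. Conclusion

We asked whether competing firms build expanders without being paid to do so. For symmetric equilibria of the Amelkin–Vohra model, with reliable firms and moderate costs, the answer depends on depth and on the deviations allowed. Unilateral deviations only balance loads. Pairwise exchange with side payments forces expansion across more than $\log_d n+3$ layers, and it cannot force expansion across fewer than $\log_d n$ when that number is an integer. With bounded degrees and comparable sizes, mutually beneficial exchanges remove almost all diamonds even without symmetry or side payments.

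In the butterfly, the second singular value drops from one to zero at exactly $\log_d n$ layers. Whether it is $o(1)$ after $(1+o(1))\log_d n$ layers in every symmetric stable equilibrium remains open.
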